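# An Additive Approximation of Quadratic Optimal Transport with Half the Grid Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ weighted points in $\mathbb R^d$ with squared Euclidean costs, a transport plan within additive error $\delta$ of the optimum can be found in time near-linear in $n$. In general dimension, the known bounds of this kind involve at least $(C/\delta)^d$, where $C$ is the largest cost. This is the size of a grid fine enough to round the input to, and the best such bound is $O(n)+(C/\delta)^{d+1+o(1)}$. We show that half of this exponent suffices. For every fixed $d$ and $\alpha>0$, we give a deterministic algorithm with execution time $O(n\log(C/\delta)+(C/\delta)^{d/2+\alpha})$, under no assumption on the two distributions. The algorithm first aggregates each distribution so that, for every choice of feasible dual weights, the edges of small slack have a sparse representation. It then executes $O(\log(C/\delta))$ primal-dual phases.

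## 1 Introduction

The quadratic transport cost is a standard way to compare images, point clouds and probability distributions. We are given demand nodes $A\subset\mathbb R^d$ and supply nodes $B\subset\mathbb R^d$, with $n=|A|+|B|$. Each node $v$ has a mass $\mu(v)>0$, and each side has total mass $1$. A *transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ whose marginals are these masses. Its cost is $w(\sigma)=\sum\sigma(a,b)|a-b|^2$.

Following Lahn, Mulchandani and Raghvendra [12], we call a plan *$\delta$-close* if its cost exceeds the minimum by at most $\delta$. Let $C$ be the largest edge cost, and assume $K=C/\delta\ge2$. The dimension $d$ is a constant, and time is measured on a real RAM.

Lahn et al. end their paper by asking for a combinatorial $\tilde O(nK^d)$ time algorithm for geometric costs. The exponent $d$ is natural. Moving points by a $1/K$ fraction of the diameter can change the cost by about $\delta$, and a grid of that resolution has $K^d$ cells. We ask whether the exponent is necessary: *can a $\delta$-close plan be computed, on every input, in much less time than it takes to list this grid?*

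**Related work:** For arbitrary costs, Lahn et al. [12] use one scale of the Gabow–Tarjan algorithm [10] to obtain $O(n^2K+nK^2)$ time. In the plane they obtain $\tilde O(nK^2)$ from dynamic weighted nearest neighbor structures. Almost-linear time minimum-cost flow [5] can be applied to the complete bipartite graph, but is then quadratic in $n$.

For general $d$, Altschuler et al. [1] achieve near-linear time in $n$ with a low-rank version of the Sinkhorn algorithm. A better bound follows by rounding to a grid. Auricchio et al. [3] represent transport on a grid with $K^d$ cells by a network with $O(K^{d+1})$ arcs, and Jacobs and Phillips [11] combine this network with [5]. Clustering the input [4] and multiscale pruning of edges [17] are also used, but we know of no worst-case bound for them that improves on the grid.

*Table 1: Time to compute a $\delta$-close plan for squared Euclidean costs in $\mathbb R^d$.*

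| Algorithm | Time |
|---|---|
| Altschuler et al. [1] | $\tilde O(nK^{d+3})$ |
| Lahn et al. [12] | $O(n^2K+nK^2)$ |
| Flow on the complete graph [5] | $n^{2+o(1)}\,\mathrm{polylog}\,K$ |
| Flow on a grid [3, 5, 11] | $O(n)+K^{d+1+o(1)}$ |
| **This paper** | $O(n\log K+K^{d/2+\alpha})$ |

**Our results and approach:** We answer the question affirmatively.

**Theorem 1.1.** *For every fixed $d\ge1$ and $\alpha>0$, there is a deterministic algorithm that lists the edges and masses of a $\delta$-close transport plan in $O(n\log K+K^{d/2+\alpha})$ time.*

Thus error $Cn^{-2/d}$ is attainable in $O(n^{1+\alpha})$ time for any $\alpha>0$. In comparable time, the grid method attains error about $Cn^{-1/(d+1)}$. For $d\ge5$, the rate $n^{-2/d}$ is also the known bound on the error caused by replacing two distributions with $n$ samples [8].

The algorithm has two parts. First, we replace each side by $O(K^{d/2+\alpha})$ cluster centroids (Sections 1.1 and 3). The clusters may be long and thin, and they are chosen without looking at the other side. Second, we run a primal-dual algorithm on the centroids (Section 2).

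The link between the two parts is a separation property of the centroids. It implies that, whatever the dual weights are, an average node is nearly tight with few cells of a coarse grid. All slacks can therefore be approximated, up to a constant factor and an additive $O(\delta)$, by a network of size $\tilde O(K^{d/2+\alpha})$.

**Comparison with earlier techniques:** The algorithm of [12] has $O(K)$ phases, each of which works with admissible edges only. Each of our phases works with all scales of slack at once and removes a constant fraction of the duality gap. This is in the tradition of cost scaling [10] and of boosting approximate dual solutions for transshipment [18].

Several geometric ingredients are borrowed. The exponent $d/2$ comes from Dudley's approximation of convex bodies [9], and we count using Minty's parametrization of monotone sets [14]. The near-separability of a cost on a pair of small boxes is familiar from butterfly algorithms [7]. Our clusters resemble the Macbeath-region hierarchies behind [2]. We define them by a weighted version of the entropic barrier of Bubeck and Eldan [6], selected by an extremal argument in the spirit of John's ellipsoid theorem.

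Our algorithm calls the flow algorithm of [5] and has very large constants. It is not the combinatorial algorithm requested in [12], and we make no claim about its practical performance.

### 1.1 Aggregating demands and supplies

Let $\rho$ be the largest distance from a fixed node of $A$ to any other node, so that $C/4\le\rho^2\le4C$. Translate and scale by $1/\rho$ so that all nodes lie in the unit ball $\mathbb B$. Put $\varepsilon=\delta/(38\rho^2)=\Theta(1/K)$. It now suffices to find a $38\varepsilon$-close plan.

An *$(\varepsilon,M)$-summary* of $B$ is a partition of $B$ into clusters, together with a *label* $g_i\in\mathbb B$ for each cluster $i$. Writing $m_i$ and $x_i$ for the mass and centroid of cluster $i$, we require two conditions.

- **(A)** For every convex $1$-Lipschitz function $\psi:\mathbb R^d\to\mathbb R$,
$$\sum_{b\in B}\mu(b)\psi(b)-\sum_i m_i\psi(x_i)\le\varepsilon .$$
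- **(S)** For every $\Delta\ge\varepsilon$, a set $I$ of clusters with $\langle x_i-x_j,\,g_i-g_j\rangle\le\Delta$ for all $i,j\in I$ has at most $M\Delta^{d/2}$ members.

Taking $\Delta=4$ in (S) shows that there are $O(M)$ clusters.

The points of a grid with spacing $\sqrt\varepsilon$, labeled by themselves, satisfy (S) with $M=O(\varepsilon^{-d/2})$. However, the cells of this grid need not satisfy (A). If a cell holds two points of mass $1/2$ at distance $\sqrt\varepsilon$, then the distance to their bisector gives an error of $\sqrt\varepsilon/2$. In Section 3 we show that both conditions can be met together.

**Lemma 1.2.** *For every fixed $\alpha>0$, an $(\varepsilon,M)$-summary with $M=\Theta(\varepsilon^{-d/2-\alpha})$ can be computed in $O(n\log(1/\varepsilon))$ time.*

Compute summaries of $A$ and $B$, with $N=O(M)$ clusters in total. Let $\mathcal I'$ be the instance whose nodes are the centroids. Its masses are the cluster masses, each rounded up or down to a multiple of $1/\lceil N/\varepsilon\rceil$ so that both sides still sum to $1$. The next lemma is proved in Supplement A.

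**Lemma 1.3.** *An $\eta$-close plan for $\mathcal I'$ with $m$ edges can be converted into an $(\eta+20\varepsilon)$-close plan for the original instance in $O((n+m)\log(m+N))$ time.*

In Section 2 we compute an $18\varepsilon$-close plan for $\mathcal I'$, with $\tilde O(M)$ edges, in $M^{1+o(1)}$ time. From here on, $\tilde O$ hides powers of $\log(1/\varepsilon)$. Together with the two lemmas, used with $\alpha/2$ in place of $\alpha$, this proves Theorem 1.1.

## 2 Algorithm for aggregated demands and supplies

In this section $A$, $B$ and $\mu$ refer to $\mathcal I'$, and $g_v$ is the label of node $v$. All costs lie in $[0,4]$.

**Definitions and notations:** Given dual weights $y(\cdot)$, the *slack* of an edge is $s(a,b)=|a-b|^2-y(a)-y(b)$. The weights are *feasible* if no slack is negative. Their *value* is $\mathrm{val}(y)=\sum_v\mu(v)y(v)$. Every plan $\sigma$ satisfies
$$w(\sigma)-\mathrm{val}(y)=\sum_{a,b}\sigma(a,b)\,s(a,b).\tag{1}$$
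In particular, the value of feasible weights is at most the optimal cost $\mathrm{OPT}$.

A *hub* $h$ is a pair of sets $A_h\subseteq A$ and $B_h\subseteq B$. It *joins* every pair in $A_h\times B_h$, and its *size* is $|A_h|+|B_h|$. We prove the following in Section 2.2.

**Lemma 2.1.** *Let $y$ be feasible with $|y(v)|\le4$ for all $v$, and let $\varepsilon\le\Delta\le16$. In $\tilde O(M)$ time, one can find hubs of total size $O(M)$ that join every pair of slack at most $\Delta$ and no pair of slack greater than $6\Delta$.*

We also use the theorem of van den Brand et al. [5]: a minimum-cost flow in a network with $m$ arcs and polynomially bounded integer demands, costs and capacities can be computed deterministically in $m^{1+o(1)}$ time.

Optimal vertex potentials are available within the same bound. They are the distances from an added root in the residual network. To find these distances, compute a second minimum-cost flow that sends one unit from the root to every vertex, and follow its positive arcs from the root.

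### 2.1 The algorithm

We start with $y=0$. The algorithm runs in phases of two steps each.

**First step (building a network):** Let $J$ be the least integer with $2^J\varepsilon\ge8$. For each $j=0,\dots,J$, apply Lemma 2.1 with $\Delta=2^j\varepsilon$. Give the resulting hubs the *price* $0$ if $j=0$, and the price $\Delta/2$ otherwise.

Create a vertex for every hub $h$. Add an arc from each node of $B_h$ to $h$, with cost equal to the price of $h$. Add an arc of cost $0$ from $h$ to each node of $A_h$. The arcs are uncapacitated.

**Second step (flow and dual update):** Compute a minimum-cost flow that routes all supplies to the demands, and let $V$ be its cost. Pairing the inflow of each hub with its outflow gives a plan $\sigma$ with $\tilde O(M)$ edges. If $V\le\varepsilon$, return $\sigma$.

Otherwise, the optimal potentials give weights $y'$ with $\mathrm{val}(y')=V$, such that $y'(a)+y'(b)$ is at most the price of every hub joining $a$ and $b$. Replace $y$ by $y+y'$ and normalize it.

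**Normalize procedure:** Add a constant to the weights on $B$, and subtract it from the weights on $A$, so that $\max_b y(b)=0$. Then replace each $y(a)$ by $\max\{y(a),0\}$ and each $y(b)$ by $\max\{y(b),-4\}$.

**Invariant:** At the start of each phase, $y$ is feasible, $y(a)\in[0,4]$ for $a\in A$, and $y(b)\in[-4,0]$ for $b\in B$.

This holds initially. Suppose it holds at the start of a phase, so that all slacks are at most $8$. For a pair $(a,b)$, take the least $j\ge0$ with $s(a,b)\le2^j\varepsilon$. A hub of level $j$ joins the pair, and its price is at most $s(a,b)$. Hence the flow problem is feasible, and $y+y'$ is feasible.

After the shift in the normalization, $y(b)\le0$ for all $b$, and feasibility gives $y(a)\le4$ for all $a$. If either endpoint of an edge is then raised, the two weights sum to at most $0$. So feasibility is preserved and the invariant is restored. The shift does not change the value, and raising weights does not decrease it.

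**Correctness:** The next lemma bounds both the error and the number of phases.

**Lemma 2.2.** *The algorithm returns an $18\varepsilon$-close plan after $O(\log(1/\varepsilon))$ phases.*

*Proof.* A pair joined by a hub of price $\pi$ has slack at most $12\pi+6\varepsilon$. Let $\mathrm{gap}=\mathrm{OPT}-\mathrm{val}(y)\ge0$ at the start of a phase. By (1),
$$\mathrm{gap}\le w(\sigma)-\mathrm{val}(y)\le12V+6\varepsilon .$$
If $V\le\varepsilon$, this gives $w(\sigma)\le\mathrm{OPT}+18\varepsilon$.

Otherwise $\mathrm{gap}\le18V$, and the update reduces the gap by at least $V$. So the gap shrinks by a factor of at least $18/17$. It starts at no more than $4$, and every phase that does not terminate has $\mathrm{gap}\ge V>\varepsilon$. ∎

**Efficiency:** The network has $\tilde O(M)$ arcs and is built in $\tilde O(M)$ time. Its costs are multiples of $\varepsilon$, and its masses are multiples of $1/\lceil N/\varepsilon\rceil$. After scaling, all data are integers polynomial in $M$. Each phase, and hence the whole algorithm, takes $M^{1+o(1)}$ time.

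### 2.2 Finding the hubs

Fix $y$ and $\Delta$ as in Lemma 2.1. Let $\mathcal G$ be the coarsest dyadic subdivision of $[-1,1]^d$ into closed cubes of diameter at most $\sqrt\Delta$. Assign each node to one cube that contains it. For $b\in B$, define
$$\ell_b(u)=2\langle b,u\rangle-|b|^2+y(b),\qquad e_b(u)=\max_{b'\in B}\ell_{b'}(u)-\ell_b(u).$$
The function $e_b$ is convex and $4$-Lipschitz. Since $s(a,b)=|a|^2-y(a)-\ell_b(a)$ and all slacks at $a$ are nonnegative,
$$e_b(a)\le s(a,b).\tag{2}$$

A single function $e_b$ can be small on every cube of $\mathcal G$. Condition (S) controls the total over all $b$.

**Lemma 2.3.** *For any constant $\Lambda\ge1$, there are $O(M)$ pairs $(b,R)\in B\times\mathcal G$ with $\min_R e_b\le\Lambda\Delta$.*

*Proof.* For each such pair, choose $u\in R$ with $e_b(u)\le\Lambda\Delta$, and map the pair to the point
$$v=u+b+(\Lambda+1)g_b .$$
These points lie in a ball of radius $O(1)$. Cover that ball by $O(\Delta^{-d/2})$ boxes of diameter $\sqrt\Delta$.

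Consider two pairs mapped to the same box, with data $(b,u,v)$ and $(b',u',v')$. Adding the inequalities $\ell_b(u)-\ell_{b'}(u)\ge-\Lambda\Delta$ and $\ell_{b'}(u')-\ell_b(u')\ge-\Lambda\Delta$ gives $\langle b-b',u-u'\rangle\ge-\Lambda\Delta$. Therefore
$$(\Lambda+1)\langle b-b',g_b-g_{b'}\rangle=\langle b-b',v-v'\rangle-|b-b'|^2-\langle b-b',u-u'\rangle\le\frac\Delta4+\Lambda\Delta .$$
Thus $\langle b-b',g_b-g_{b'}\rangle\le\Delta$. By (S), at most $M\Delta^{d/2}$ distinct nodes $b$ occur in one box.

For a fixed box and a fixed $b$, the point $u$ is confined to a set of diameter $\sqrt\Delta$, which meets $O(1)$ cubes of $\mathcal G$. Summing over the boxes gives $O(M)$ pairs. ∎

To list these pairs, we use two results of Arya, da Fonseca and Mount.

- **[2, Lemma 5].** A set of $N$ points in $\mathbb R^{d+1}$ can be preprocessed in $O(N\log(1/\varepsilon)+\varepsilon^{-d/2-\alpha})$ time for the following queries. Given a direction, return in $O(\log^2(1/\varepsilon))$ time two of the points whose width in that direction is at least $1-\varepsilon$ times the width of the set.
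- **[2, Lemma 15].** A convex function of bounded slope on a cube of side $O(1)$ in $\mathbb R^d$ can be minimized to within $O(\varepsilon)$ using $O(\log^d(1/\varepsilon))$ evaluations, each accurate to within $\varepsilon$.

*Proof of Lemma 2.1.* Apply the first result to the points $(2b,\,y(b)-|b|^2)$, which have norm $O(1)$. If necessary, add $O(1)$ dummy points at a large constant depth below them to make the set full-dimensional. A query in direction $(u,1)$ evaluates $\max_b\ell_b(u)$ to within $O(\varepsilon)$ for $u\in[-1,1]^d$.

By the second result, for any $b$ and any dyadic cube $R$ we can estimate $\min_Re_b$ to within $\kappa\varepsilon$ in $\tilde O(1)$ time, where $\kappa$ is a constant. Say that $b$ *accepts* $R$ if the estimate is at most $\Delta+\kappa\varepsilon$.

For each $b$, test the cube $[-1,1]^d$ and recursively test the children of accepted cubes, down to $\mathcal G$. Every cube of $\mathcal G$ with $\min_Re_b\le\Delta$ is reached and accepted. Conversely, every accepted cube contains a cube of $\mathcal G$ on which the minimum of $e_b$ is at most $(1+2\kappa)\Delta$. By Lemma 2.3, there are $O(M)$ accepted pairs on each level, so the search takes $\tilde O(M)$ time. Run the same search with the roles of $A$ and $B$ exchanged.

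For cubes $Q,R\in\mathcal G$, let $B_{QR}$ consist of the supply nodes assigned to $Q$ that accept $R$. Let $A_{QR}$ consist of the demand nodes assigned to $R$ that accept $Q$. These lists have total size $O(M)$ and are obtained by sorting. By (2) and its symmetric version, every pair of slack at most $\Delta$ lies in some $A_{QR}\times B_{QR}$.

Fix $Q,R$ for which both lists are nonempty, and let $o_Q,o_R$ be the centers of the cubes. Put
$$p(a)=|a-o_Q|^2-y(a),\qquad q(b)=|o_R-b|^2-|o_R-o_Q|^2-y(b).$$
For $a\in A_{QR}$ and $b\in B_{QR}$, expanding the squares gives
$$|s(a,b)-p(a)-q(b)|=2\,|\langle a-o_R,\,b-o_Q\rangle|\le\Delta/2 .$$
Let $p^*$ and $q^*$ be the minima of $p$ and $q$ on the two lists. Feasibility gives $p^*+q^*\ge-\Delta/2$. If $p^*+q^*\le3\Delta/2$, create the hub
$$\big(\{a\in A_{QR}:p(a)\le p^*+2\Delta\},\ \{b\in B_{QR}:q(b)\le q^*+2\Delta\}\big).$$

A pair in these lists with slack at most $\Delta$ has $p(a)+q(b)\le3\Delta/2$. So the hub is created, and it joins the pair because $(p(a)-p^*)+(q(b)-q^*)\le2\Delta$. Every pair that the hub joins has slack at most $3\Delta/2+4\Delta+\Delta/2=6\Delta$. ∎

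## 3 Computing a summary

We build the summary by repeatedly splitting a cluster into a constant number of smaller clusters. The splitting step is affine invariant, so it can be reapplied to clusters of any shape.

For an ellipsoid $X$, let $3X$ be its threefold dilation about its center. For a convex function $\psi$ on $\mathbb R^d$, let
$$\omega(\psi;X)=\min_{\ell\text{ affine}}\ \max_{3X}|\psi-\ell| .$$
The following lemma describes one split. It is proved in Supplement B.

**Lemma 3.1.** *There is a constant $c\ge2$, depending only on $d$, with the following property. For every $\theta\in(0,1]$ there are a number $\tau\in[\theta/c,\theta]$ and a finite set $\mathcal Q$ of grid cubes covering $\mathbb B$, such that every probability vector $(p_Q)_{Q\in\mathcal Q}$ has a* template. *A template consists of at most $c\theta^{-d/2}$ pairs of ellipsoids*
$$X_i=\xi_i+T_i\mathbb B,\qquad G_i=\zeta_i+\tau T_i^{-\top}\mathbb B\subseteq\mathbb B,$$
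*with rational data, and an index $i(Q)$ with $Q\subseteq X_{i(Q)}$ for each $Q\in\mathcal Q$. It satisfies two conditions.*

- **(T1)** *For every convex $\psi$, $\ \sum_Qp_Q\,\omega(\psi;X_{i(Q)})\le\frac c2\,\theta\,\omega(\psi;\mathbb B)$.*
- **(T2)** *Call $i$ and $j$* neighbors *if $\langle x-x',g-g'\rangle\le\tau/4$ for some $x\in X_i$, $x'\in X_j$, $g\in G_i$, $g'\in G_j$. Every index has at most $c$ neighbors, including itself.*

*Proof of Lemma 1.2.* Let $\beta\in(0,1/2)$ be a small constant, and put $\theta=c^{-1/\beta}$. Let $L$ be the least integer with $6(c\theta)^L\le\varepsilon$. Then
$$L=O(\log(1/\varepsilon)),\qquad \theta^{-L}=O(\varepsilon^{-1/(1-\beta)}).$$

**A finite table:** Given a probability vector $p$, round its entries up to multiples of $1/|\mathcal Q|$ and renormalize. The resulting vector $p'$ satisfies $p\le2p'$, and only finitely many vectors $p'$ arise. Store one template for each of them. This table depends only on $d$ and $\beta$ and is part of the program. The template for $p'$ satisfies (T1) for $p$, with $c$ in place of $c/2$.

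**The tree:** We build a tree of depth $L$. A tree node $v$ of depth $k$ holds a cluster $P_v$ and two ellipsoids
$$X_v=\xi_v+T_v\mathbb B\supseteq P_v,\qquad G_v=\zeta_v+\tau^kT_v^{-\top}\mathbb B .$$
The root holds all of $B$, and both of its ellipsoids are $\mathbb B$.

To split $v$, map $P_v$ into $\mathbb B$ by $x\mapsto T_v^{-1}(x-\xi_v)$ and assign each image to a cube of $\mathcal Q$ containing it. Let $p_Q$ be the fraction of the mass of $P_v$ assigned to $Q$, and look up the template. Child $i$ receives the points assigned to cubes with $i(Q)=i$, together with the ellipsoids
$$\xi_v+T_vX_i\qquad\text{and}\qquad\zeta_v+\tau^kT_v^{-\top}G_i .$$
These have the required form, with matrix $T_vT_i$. Empty children are discarded. Each level takes $O(n)$ time.

The summary consists of the leaf clusters. The label of a leaf $v$ is the center of $G_v$. For every ancestor $u$ of $v$, including $v$ itself, the centroid of $v$ lies in $X_u$ by convexity. Its label lies in $G_u$, since the ellipsoids $G_u$ are nested.

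**Condition (A):** Let $\psi$ be convex and $1$-Lipschitz, so that $\omega(\psi;\mathbb B)\le3$. By (T1) and affine invariance, the sum $\sum_v\mu(P_v)\,\omega(\psi;X_v)$ over one level is at most $c\theta$ times the sum over the previous level. Replacing a cluster by its centroid preserves the integral of every affine function. Hence a leaf $v$ contributes at most $2\mu(P_v)\,\omega(\psi;X_v)$ to the left side of (A). The total is at most $6(c\theta)^L\le\varepsilon$.

**Condition (S):** Let $I$ be a set of leaves as in (S). Let $k\ge0$ be the largest integer with $\tau^k\ge4\Delta$, or $k=0$ if there is none. Then $\tau^{k+1}<4\Delta$. Also $k<L$, because $\tau^L\le\varepsilon/6$.

At a tree node $v$ of depth $h$, the maps $T_v$ and $\tau^hT_v^{-\top}$ multiply the inner product between a position difference and a label difference by $\tau^h$. Suppose $h<k$. Two leaves $i,j$ below children of $v$ that are not neighbors then satisfy
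$$\langle x_i-x_j,g_i-g_j\rangle>\tau^{h+1}/4\ge\Delta .$$
By (T2), at most $c$ children of such a tree node have descendants in $I$. Every tree node has at most $c\theta^{-d/2}$ children, so
$$|I|\le c^k(c\theta^{-d/2})^{L-k}=c^L\,\theta^{-Ld/2}\,\theta^{kd/2}.$$
Finally, $\theta^k\le c^k\tau^k=O(c^L\Delta)$ and $c=\theta^{-\beta}$. Therefore
$$|I|=O\big(\theta^{-L(d/2+\beta+\beta d/2)}\,\Delta^{d/2}\big),$$
which is $O(\varepsilon^{-d/2-\alpha}\Delta^{d/2})$ when $\beta$ is small enough. ∎

## 4 Extensions and Conclusion

We have computed a $\delta$-close plan for squared Euclidean costs in $O(n\log K+K^{d/2+\alpha})$ time.

Each summary depends on one distribution only. A collection of distributions in $\mathbb B$ can therefore be summarized once. By Supplement A and Section 2, the transport cost between any two of them can then be estimated to within $O(\varepsilon)$ in $O(\varepsilon^{-d/2-\alpha})$ time for any fixed $\alpha>0$, independently of their support sizes.

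Smaller summaries cannot lower the exponent $d/2$. By (3) below, condition (A) forces half of the mass to lie within distance $2\sqrt\varepsilon$ of a centroid. For the uniform distribution on a sufficiently fine grid, this requires $\Omega(\varepsilon^{-d/2})$ clusters. This limits our method and is not a lower bound for the problem itself. We close with two questions.

- Can the same exponent be reached by a practical algorithm based on augmenting paths?
- Does the bound extend to the costs $|a-b|^p$ with $p>2$?

## Supplement A: Proof of Lemma 1.3

Let $\mathcal I$ be the original instance, and let $\bar{\mathcal I}$ be the instance on the centroids with unrounded masses.

**Undoing the rounding:** This step follows [12, Section 1.1]. The mass vectors of $\bar{\mathcal I}$ and $\mathcal I'$ differ by at most $\varepsilon$ in $\ell_1$ norm. To convert a plan for either instance into a plan for the other, remove the excess flow at overfull nodes and match the leftover masses greedily. At most $\varepsilon$ mass is rerouted, so the cost rises by at most $4\varepsilon$, and $O(N)$ edges are added. Using the conversion in both directions shows that an $\eta$-close plan for $\mathcal I'$ yields an $(\eta+8\varepsilon)$-close plan $\bar\sigma$ for $\bar{\mathcal I}$.

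**Comparing the optima:** The optimal cost of an instance is the sum of the second moments of its two sides, minus twice the maximum of $\sum\sigma(a,b)\langle a,b\rangle$ over plans. Passing to centroids does not increase second moments. We claim that aggregating one side, say $B$, lowers the maximum by at most $\varepsilon$.

By linear programming duality, the maximum after aggregation equals $\sum_im_i\psi_i+\sum_a\mu(a)\chi(a)$ for some numbers satisfying $\psi_i+\chi(a)\ge\langle a,x_i\rangle$. The function
$$\psi(x)=\max_a\big(\langle a,x\rangle-\chi(a)\big)$$
is convex and $1$-Lipschitz, and $\psi(x_i)\le\psi_i$. The pair $(\psi,\chi)$ is dual feasible before aggregation, so (A) proves the claim. Applying the claim to the two sides in turn gives
$$\mathrm{OPT}(\bar{\mathcal I})\le\mathrm{OPT}(\mathcal I)+4\varepsilon .$$

**Lifting the plan:** For a node $v$ of $\mathcal I$, let $v^\circ$ be its displacement from the centroid of its cluster. The function $|x|^2/2$ on $\mathbb B$ extends to a convex $1$-Lipschitz function on $\mathbb R^d$. So (A) gives
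$$\sum_a\mu(a)|a^\circ|^2\le2\varepsilon,\qquad\sum_b\mu(b)|b^\circ|^2\le2\varepsilon .\tag{3}$$

Divide each cluster into parts, one for each incident edge of $\bar\sigma$. Each part has the mass of its edge and the same centroid as the whole cluster. A node may be shared among several parts. For each edge of $\bar\sigma$, match its two parts greedily, and call the resulting plan $\sigma$.

The displacements average to zero within each part, so the cross terms in the cost vanish. By (3),
$$w(\sigma)=w(\bar\sigma)+\sum_{a,b}\sigma(a,b)|a^\circ-b^\circ|^2\le w(\bar\sigma)+8\varepsilon\le\mathrm{OPT}(\mathcal I)+\eta+20\varepsilon .$$

It remains to find the parts. To split off a fraction $\lambda$ of a weighted set while keeping its centroid, start by taking the fraction $\lambda$ of every point. Suppose $d+2$ points have fractions strictly between $0$ and $1$. Their vectors $(1,v)\in\mathbb R^{d+1}$ are linearly dependent. Shift the masses taken along this dependence until one fraction becomes $0$ or $1$. This preserves the mass and centroid of the part.

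Repeating this takes linear time and leaves at most $d+1$ points shared. Apply the split recursively, halving the list of incident edges each time. There are $O(m+N)$ splits and $O(\log(m+N))$ levels of recursion. Since $N\le n$, the time bound follows. ∎

## Supplement B: Proof of Lemma 3.1

All implied constants in this supplement depend only on $d$.

**A family of local norms:** Let $\Omega=2\mathbb B$. Let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $\Omega$ that vanish at $0$. It is convex, and compact in the uniform norm. For $\varphi\in\mathcal F$, define
$$f_\varphi(z)=\log\int_\Omega e^{\langle z,w\rangle-\varphi(w)/\theta}\,dw,\qquad F_\varphi(x)=\sup_z\big(\langle z,x\rangle-f_\varphi(z)\big).$$
We drop the subscript when $\varphi$ is fixed.

By the standard theory of exponential families, $\nabla f$ is a bijection from $\mathbb R^d$ onto the interior of $\Omega$, with inverse $\nabla F$. For an interior point $x$ and $z=\nabla F(x)$, let $W_x$ be the random point of $\Omega$ with density proportional to $e^{\langle z,w\rangle-\varphi(w)/\theta}$. It is log-concave, with mean $x$ and covariance $\nabla^2f(z)=\nabla^2F(x)^{-1}$.

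Every centered log-concave real variable $Y$ satisfies $\mathbb EY^3\le2(\mathbb EY^2)^{3/2}$ [6, Lemma 2]. The second and third derivatives of $f$ are central moments of $W_x$, so $f$ is self-concordant. Hence so is its Legendre transform $F$ [16, Section 2.4].

Let $\Psi$ be either $f$ or $F$. Write $\|v\|_x=(v^\top\nabla^2\Psi(x)v)^{1/2}$ and $D_\Psi(x',x)=\Psi(x')-\Psi(x)-\langle\nabla\Psi(x),x'-x\rangle$. With $t=\|x'-x\|_x$, the following facts are consequences of [15, Theorems 4.1.5–4.1.8].

- **(C1)** If $t<1$, then $x'$ is in the domain of $\Psi$, and $(1-t)\|v\|_x\le\|v\|_{x'}\le\|v\|_x/(1-t)$ for all $v$.
- **(C2)** $D_\Psi(x',x)\ge\min\{t,t^2\}/4$.
- **(C3)** If $t\le1/2$, then $D_\Psi(x',x)\le t^2$.

From now on $\|\cdot\|_x$ refers to $F$. Directly from the definitions,
$$|F_\varphi-F_{\varphi'}|\le\|\varphi-\varphi'\|_\infty/\theta .\tag{4}$$
The function $F_0$ is bounded on $\frac32\mathbb B$, so $|F_\varphi|=O(1/\theta)$ there. For $x\in\mathbb B$, convexity then gives $|\nabla F(x)|=O(1/\theta)$, and hence $D_F(x+v,x)=O(1/\theta)$ when $|v|=1/2$. By (C2), there is a constant $c_1\ge1$, independent of $\varphi$, such that
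$$|\nabla F(x)|\le c_1/\theta\quad\text{and}\quad\|v\|_x\le c_1|v|/\theta\qquad(x\in\mathbb B,\ v\in\mathbb R^d).\tag{5}$$

Put $r=1/200$. Take a grid whose cubes have diameter at most $r\theta/(2c_1)$, and let $\mathcal Q$ consist of the cubes that meet $\mathbb B$. Fix a point $x_Q\in Q\cap\mathbb B$ for each $Q\in\mathcal Q$.

**Choosing $\varphi$:** Given the vector $p$, let $\varphi\in\mathcal F$ maximize
$$\Phi(\varphi)=\sum_Qp_Q\big(F_\varphi(x_Q)-\varphi(x_Q)/\theta\big).$$
A maximizer exists by (4) and compactness. For this $\varphi$, write $J_x(\psi)=\mathbb E\psi(W_x)-\psi(x)$. We claim that
$$\sum_Qp_QJ_{x_Q}(\psi)\le\sum_Qp_QJ_{x_Q}(\varphi)\le d\theta\qquad\text{for all }\psi\in\mathcal F.\tag{6}$$

For the first inequality, put $\varphi_t=(1-t)\varphi+t\psi$ for $t\in[0,1]$, and $z_Q=\nabla F_\varphi(x_Q)$. Then
$$\Phi(\varphi)\ge\Phi(\varphi_t)\ge\sum_Qp_Q\big(\langle z_Q,x_Q\rangle-f_{\varphi_t}(z_Q)-\varphi_t(x_Q)/\theta\big),$$
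with equality at $t=0$. The derivative of the right side at $t=0$ is $\theta^{-1}\sum_Qp_QJ_{x_Q}(\psi-\varphi)$, which must therefore be nonpositive.

The second inequality is a standard property of log-concave densities, whose proof we include. Fix $x$, and let $U(w)=\varphi(w)/\theta-\langle\nabla F(x),w\rangle$. For $0<t\le1$, convexity of $U$ and $\Omega$ gives
$$t^d\int_\Omega e^{-(1-t)U(x)-tU(w)}\,dw\le t^d\int_\Omega e^{-U(x+t(w-x))}\,dw\le\int_\Omega e^{-U(w)}\,dw,$$
with equality at $t=1$. The logarithmic derivative of the left side at $t=1$ is therefore nonnegative. It equals $d+U(x)-\mathbb EU(W_x)=d-J_x(\varphi)/\theta$. This proves (6).

Now let $\psi$ be any convex function on $\mathbb R^d$. After subtracting an affine function, it is bounded in absolute value by $\omega(\psi;\mathbb B)$ on $3\mathbb B$. It is then $2\omega(\psi;\mathbb B)$-Lipschitz on $\Omega$. Since $J_x$ vanishes on affine functions, (6) gives
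$$\sum_Qp_QJ_{x_Q}(\psi)\le2d\theta\,\omega(\psi;\mathbb B).\tag{7}$$

**The ellipsoids:** Process the cubes $Q$ in any order. If an existing center $\xi_i$ has $\|x_Q-\xi_i\|_{\xi_i}\le r$, set $i(Q)=i$. Otherwise make $x_Q$ a new center and assign $Q$ to it. With $z_i=\nabla F(\xi_i)$ and $H_i=\nabla^2F(\xi_i)$, define
$$X_i=\xi_i+2rH_i^{-1/2}\mathbb B,\qquad Z_i=z_i+2rH_i^{1/2}\mathbb B,\qquad G_i=\lambda Z_i,\qquad\text{where }\lambda=\frac\theta{2c_1}.$$
Thus $X_i$ and $Z_i$ are balls of radius $2r$ in the local norms of $F$ and $f$, respectively. The pair $X_i,G_i$ has the required form, with $T_i=2rH_i^{-1/2}$ and $\tau=4r^2\lambda$.

By (5), $G_i\subseteq\mathbb B$. Also by (5), every point of $Q$ lies within $3r/2$ of $\xi_{i(Q)}$ in the norm at that center. Hence $Q\subseteq X_{i(Q)}$.

To count the centers, suppose $\xi_j$ was chosen after $\xi_i$. By (C2),
$$\langle\xi_j-\xi_i,z_j-z_i\rangle=D_F(\xi_j,\xi_i)+D_F(\xi_i,\xi_j)\ge r^2/4 .$$
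Since $|u+v|^2\ge4\langle u,v\rangle$, the points $\xi_i+\theta z_i$ are at pairwise distance at least $r\sqrt\theta$. By (5) they lie in a ball of radius $1+c_1$. So there are $O(\theta^{-d/2})$ centers.

**Proof of (T1):** Let $x=x_Q$ and $i=i(Q)$. Let $h\ge0$ be $\psi$ minus a supporting affine function at $x$, so that $\mathbb Eh(W_x)=J_x(\psi)$.

A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at least $2^{-8d}$ on the ball of radius $1/9$ [13, Theorem 5.14]. Apply this in coordinates centered at $x$ in which $\|\cdot\|_x$ is Euclidean. If $\|w-x\|_x\le1/18$, then by convexity $h(w)$ is at most the average of $h$ over the ball of radius $1/18$ about $w$. The density bound shows that this average is $O(J_x(\psi))$.

By (C1), every $w\in3X_i$ satisfies $\|w-x\|_x\le7r/(1-r)<1/18$. Hence $\omega(\psi;X_{i(Q)})=O(J_{x_Q}(\psi))$, and (T1) follows from (7).

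**Proof of (T2):** Let $\gamma(x,z)=F(x)+f(z)-\langle x,z\rangle\ge0$. For $x\in X_i$ and $z\in Z_i$, (C3) and the Cauchy–Schwarz inequality give
$$\gamma(x,z)=D_F(x,\xi_i)+D_f(z,z_i)-\langle x-\xi_i,z-z_i\rangle\le12r^2 .$$

Suppose $j$ is a neighbor of $i$. Since $\tau/4=\lambda r^2$, there are $x\in X_i$, $z\in Z_i$, $x'\in X_j$ and $z'\in Z_j$ with
$$r^2\ge\langle x-x',z-z'\rangle=\gamma(x,z')+\gamma(x',z)-\gamma(x,z)-\gamma(x',z').$$
It follows that $\gamma(x,z')\le25r^2$. Moreover, $\gamma(\xi_j,z')=D_f(z',z_j)\le4r^2$.

Put $\hat x=\nabla f(z')$, so that $\gamma(\cdot,z')=D_F(\cdot,\hat x)$. By (C2),
$$\|x-\hat x\|_{\hat x}\le10r,\qquad\|\xi_j-\hat x\|_{\hat x}\le4r .$$
Together with $\|x-\xi_i\|_{\xi_i}\le2r$ and (C1), this shows that the norms at $\xi_i$, $x$, $\hat x$ and $\xi_j$ agree within a factor of $2$. In particular, $\|\xi_j-\xi_i\|_{\xi_i}\le30r$.

The centers of two distinct neighbors of $i$ are more than $r$ apart in the norm at the earlier of the two. They are therefore more than $r/2$ apart in the norm at $\xi_i$. Comparing volumes shows that $i$ has at most $121^d$ neighbors.

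**Rational data:** Replace $\tau$ by a fixed rational number in $[\tau/3,\tau/2]$. Replace each $T_i$ by a close rational approximation of $0.9\,T_i$, and the centers of $X_i$ and $G_i$ by close rational approximations. The new sets $X_i$, $3X_i$ and $G_i$ lie inside the old ones, so (T1) and (T2) still hold. Each cube $Q$ lay in the $\frac34$-dilate of the old $X_{i(Q)}$, so it lies in the new one. Taking $c$ large enough completes the proof. ∎
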